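# On Talagrand's Inequality and the Whole Eigenspectrum of a Sum of Independent Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove that every eigenvalue of a sum of independent bounded symmetric matrices satisfies Talagrand's inequality for empirical processes, with the variance term known for the largest eigenvalue. The constants are absolute, and nothing is assumed about the index of the eigenvalue, the dimension, the ranks of the summands or the spectral gaps. Special cases include a variance-sensitive bound for every eigenvalue of a Gram matrix and an extension of Talagrand's inequality from the supremum of an empirical process to all its order statistics. We also show that the convex concentration inequality has no such extension: for matrices of $n\times n$ independent bounded blocks, the largest possible variance of an eigenvalue has order exactly $\sqrt n$.**

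## I. Introduction

Spectral methods such as kernel PCA base their decisions on eigenvalues computed from a random sample. The relevant eigenvalue is usually the one at which the spectrum is cut, and this may lie deep in the interior. We therefore want to know how much an arbitrary eigenvalue varies from one sample to the next.

Shawe-Taylor, Williams, Cristianini and Kandola [1] studied this question for the Gram matrix of $m$ feature vectors of norm at most $R$. Using bounded differences, they showed that each normalised eigenvalue $\hat\lambda_k/m$ is within $O(R^2/\sqrt m)$ of its mean. Their bound involves neither the index $k$, nor the dimension, nor a gap. However, it takes no account of the variance of the data. They mention, but do not use, the inequality of Talagrand [2], which is the standard way to do so.

Talagrand's inequality concerns suprema of sums of independent variables. It therefore covers the largest eigenvalue of any sum of independent matrices. An interior eigenvalue is a maximum of minima and is neither convex nor concave. In this paper we show that the inequality nevertheless holds for it.

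Several other approaches to interior eigenvalues are known. For matrices with independent bounded entries, Alon, Krivelevich and Vu [3] obtained fluctuations of order $k$. Meckes [4] improved this to $\sqrt k$ by writing the eigenvalue as a difference of convex functions. For general sums one can combine Weyl's inequality with matrix concentration [5], [6], but this cannot detect fluctuations smaller than the norm of the noise. Gittens and Tropp [7] give bounds adapted to each eigenvalue, which carry a dimensional prefactor and use matrix variances.

Brailovskaya and van Handel [8] compare the spectrum of an independent sum with that of a Gaussian matrix. Their comparison is in Hausdorff distance, so it does not follow a given index, and it depends logarithmically on the dimension. The recent comparison theorems of Tropp [9] concern the extreme eigenvalues. For covariance and kernel matrices, relative bounds and perturbation expansions are available under assumptions on the gaps or the distribution [10]–[12]. Many of these results also control the bias of an eigenvalue. Our subject is the fluctuation about the mean.

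We now state the three main results. Matrices are real, symmetric and of arbitrary size $N\times N$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants. For $\delta\in(0,1)$ we put $\ell_\delta=\ln(2/\delta)$.

**Theorem 1:** Let $Z_1,\dots,Z_m$ be independent random matrices with $\mathbb EZ_i=0$ and $\|Z_i\|\le L$. Let $Z=\sum_iZ_i$ and $A=A_0+Z$, where $A_0$ is any deterministic matrix. Put

$$\sigma^2=\sup_{|w|=1}\sum_{i=1}^m\mathbb E\langle w,Z_iw\rangle^2,\qquad v=\sigma^2+L\,\mathbb E\|Z\|.$$

Then for every $1\le k\le N$ and $t>0$,

$$P\{|\lambda_k(A)-\mathbb E\lambda_k(A)|\ge t\}\le C\exp\left(-\frac{t}{CL}\ln\Big(1+\frac{Lt}{v}\Big)\right).\tag{1}$$

Moreover, for each $k$, with probability at least $1-\delta$,

$$|\lambda_k(A)-\mathbb E\lambda_k(A)|\le C\left(\sqrt{v\,\ell_\delta}+L\,\ell_\delta\right).\tag{2}$$

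The weak variance $\sigma^2$ is the parameter that Gaussian concentration would give if $Z$ were Gaussian. It can be far smaller than the matrix variance $\|\sum_i\mathbb EZ_i^2\|$. The norm of the noise enters the fluctuation only through its geometric mean with the size of one summand. Since $v\le2mL^2$, the scale $\sqrt v$ is never of larger order than the one given by bounded differences.

For a Gram matrix, the theorem replaces $R^2$ in the leading term of the bound of [1] by the largest standard deviation of a squared projection of the data (Corollary 8). For diagonal matrices, it says that every order statistic of an empirical process obeys the same inequality as the supremum (Corollary 9). Even this commutative case appears to be new. The bounds of Boucheron and Thomas [13], for instance, concern order statistics of independent variables.

The second theorem, from which we deduce the first, does not require the matrix to be a sum. Let $X=(X_1,\dots,X_m)$ have independent coordinates. Let $X^{(i)}$ be obtained by replacing $X_i$ with an independent copy, and let $\mathbb E'$ denote expectation over the copies.

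**Theorem 2:** Let $A=A(X)$ be a matrix that changes by at most $L$ in norm when one coordinate is changed. Put $\Delta_i=A(X^{(i)})-A(X)$. For $h\ge1000L$ define

$$U_h=\sup_{|w|=1}\sum_{i=1}^m\mathbb E'\left[\langle w,\Delta_iw\rangle^2+\frac{|\Delta_iw|^4}{h^2}\right],\qquad \nu_h=L^2\ln\mathbb E\exp(U_h/L^2).$$

Then for every $k$,

$$\operatorname{Var}\lambda_k(A)\le C(h^2+\mathbb EU_h),$$

and with probability at least $1-\delta$,

$$|\lambda_k(A)-\mathbb E\lambda_k(A)|\le8h+C\left(\sqrt{\nu_h\,\ell_\delta}+L\,\ell_\delta\right).$$

For the largest eigenvalue, convexity shows that the first term of $U_h$ is enough. The last theorem shows that the second term is needed in the interior, and that it gives the correct order.

**Theorem 3:** Consider symmetric matrices partitioned into $n\times n$ blocks of arbitrary sizes, where the blocks on and above the diagonal are independent and have operator norm at most one. Let $\mathcal V(n)$ be the supremum of $\operatorname{Var}\lambda_k$ over all such matrices and all $k$. Then

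$$c\sqrt n\le\mathcal V(n)\le C\sqrt n,$$

although $\operatorname{Var}\lambda_1\le8$ for every such matrix.

It was conjectured in [3] that, for scalar entries, all eigenvalues concentrate as well as the largest. Theorem 3 does not decide that statement, but it shows that the analogue for blocks is false.

Section II collects the results we quote. Section III contains the main new step, a deterministic substitute for convexity. Sections IV and V prove Theorems 2 and 1 and derive their consequences. Section VI gives examples, including the proof of Theorem 3.

## II. Background and Techniques

We use four known results. The first is Talagrand's inequality [2], together with a standard consequence of symmetrisation and contraction [14], [15].

**Theorem A:** Let $X_1,\dots,X_m$ be independent. Let $f_{ij}$, with $j$ in a countable set, satisfy $\mathbb Ef_{ij}(X_i)=0$ and $|f_{ij}|\le L$. Put

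$$T=\sup_j\Big|\sum_if_{ij}(X_i)\Big|,\qquad\sigma^2=\sup_j\sum_i\mathbb Ef_{ij}(X_i)^2,\qquad v=\sigma^2+L\,\mathbb ET.$$

Then $P\{|T-\mathbb ET|\ge t\}$ is bounded by the right hand side of (1), and

$$\mathbb E\sup_j\sum_if_{ij}(X_i)^2\le\sigma^2+16L\,\mathbb ET.\tag{3}$$

The remaining three can be found in [16, Chapters 3, 4, 6 and 15]. For a positive variable $\xi$, write $\operatorname{Ent}(\xi)=\mathbb E[\xi\ln\xi]-\mathbb E\xi\ln\mathbb E\xi$.

**Theorem B:** Let $Y=Y(X)$ and $U=U(X)$ be bounded, and put $Y^{(i)}=Y(X^{(i)})$. Then

$$\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y^{(i)})_+^2,\tag{4}$$

$$\operatorname{Ent}(e^Y)\le\frac12\sum_i\mathbb E\big[(Y-Y^{(i)})(e^Y-e^{Y^{(i)}})\big],\tag{5}$$

$$\mathbb E[Ue^Y]\le\operatorname{Ent}(e^Y)+\mathbb Ee^Y\ln\mathbb Ee^U.\tag{6}$$

**Theorem C:** If $U=\sup_j\sum_ig_{ij}(X_i)$ is a countable supremum with $0\le g_{ij}\le b$, then for $\theta\ge0$,

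$$\ln\mathbb Ee^{\theta U/b}\le(e^\theta-1)\,\mathbb EU/b.$$

**Theorem D:** For independent nonnegative variables $\xi_i$ and $p\ge2$,

$$\Big\|\sum_i\xi_i\Big\|_{L^p}\le C\Big(\sum_i\mathbb E\xi_i+p\,\big\|\max_i\xi_i\big\|_{L^p}\Big).$$

All our suprema over unit vectors can be restricted to a countable dense set, so these results apply to them.

We also need the device behind Klein's trace inequality, which turns scalar inequalities into matrix ones. Let $A$ and $B$ have orthonormal eigenbases $(a_r)$ and $(b_s)$, with eigenvalues $(\alpha_r)$ and $(\beta_s)$, and let $D=B-A$. The array $\pi_{rs}=\langle a_r,b_s\rangle^2$ is doubly stochastic. Since $(B-\alpha_r)a_r=Da_r$ and $(\beta_s-A)b_s=Db_s$, we have for any function $g$ and $j=0,1,2$,

$$\begin{aligned}\sum_{r,s}\pi_{rs}\,g(\alpha_r)(\beta_s-\alpha_r)^j&=\operatorname{tr}\big(g(A)D^j\big),\\ \sum_{r,s}\pi_{rs}\,g(\beta_s)(\beta_s-\alpha_r)^j&=\operatorname{tr}\big(g(B)D^j\big).\end{aligned}\tag{7}$$

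We can now describe the strategy. If $w$ is a top eigenvector of $B$, then $\lambda_1(B)-\lambda_1(A)\le\langle w,(B-A)w\rangle$. Concentration follows because the same $w$ serves for every $A$. For an interior eigenvalue, the vector supplied by the minimax theorem depends on both matrices, and the argument fails.

We replace $\lambda_k$ by a nearby function whose increments are controlled by two test objects, one depending only on $A$ and the other only on $B$. Exchangeability then lets us treat the two terms separately. Two-point bounds of this kind are familiar from Hajłasz's gradients on metric spaces [17].

The smoothing must be exactly local. With exponentially decaying weights, a large cluster of distant eigenvalues could displace the smoothed value by $\ln N$ times the smoothing width. We therefore use a window with sharp edges, and give its lower edge to $B$ and its upper edge to $A$.

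## III. Smoothing an Interior Eigenvalue

Define

$$F(x)=\max(-4,\min(x,4)),\qquad f_\pm(x)=\frac{4\mp x}{8}\,\mathbf 1_{\{|x|<4\}}.$$

Thus $f_++f_-=F'$ away from $\pm4$. The weight $f_+$ is large near the convex corner of $F$, and $f_-$ is large near the concave corner. The main estimate of this section is the following.

**Proposition 4:** Let $D=B-A$ satisfy $\|D\|\le1$, and put $W=f_+(B)+f_-(A)$. Then

$$\operatorname{tr}F(B)-\operatorname{tr}F(A)\le\operatorname{tr}(WD)+240\operatorname{tr}(WD^2).$$

We cannot obtain this from (7) alone. The corresponding scalar inequality fails for points on opposite sides of the window, and eigenvectors on opposite sides may overlap. We therefore split $F=M+\varphi$, where $M$ is the odd function with

$$M'(x)=8(1-|x|)_+.$$

Then $M(x)=\pm4$ for $\pm x\ge1$, the derivative $M'$ is $8$-Lipschitz, and $\varphi$ is odd and vanishes outside $(-4,4)$. We treat the two parts in turn.

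**Lemma 5:** For real $x,y$ put $d=y-x$ and $q=f_+(y)+f_-(x)$. Then

$$\varphi(y)-\varphi(x)+M'(x)d\le qd+78\,qd^2.$$

*Proof:* Let $\Gamma=\varphi(y)-\varphi(x)+M'(x)d-qd$. There are three cases.

*Case 1: $|d|\ge1/2$.* We have $\varphi\le0$ outside $(-4,0)$, while $\varphi\le4$ and $f_+\ge1/2$ on $(-4,0)$. Hence $\varphi(y)\le8f_+(y)$, and by oddness $-\varphi(x)\le8f_-(x)$. Since $f_-\ge3/8$ on $[-1,1]$, we also have $0\le M'(x)\le22f_-(x)$. Therefore

$$\Gamma\le8q+23q|d|\le78\,qd^2.$$

*Case 2: $|d|<1/2$ and $\min(|x|,|y|)\le3$.* Both points lie in $(-4,4)$, so $F(y)-F(x)=d$ and $q=1-d/8\ge1/2$. Hence

$$\Gamma=\frac{d^2}{8}-\big[M(y)-M(x)-M'(x)d\big]\le\frac{d^2}8+4d^2\le9\,qd^2.$$

*Case 3: $|d|<1/2$ and $\min(|x|,|y|)>3$.* The points have the same sign and the terms in $M$ cancel, so $\Gamma=F(y)-F(x)-qd$. The map $(x,y)\mapsto(-y,-x)$ preserves $d$, $q$ and $\Gamma$. We may thus assume $x,y<-3$.

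- If $x,y\le-4$, then $\Gamma=0$.
- If $x,y>-4$, then $q=1-d/8$ and $\Gamma=d^2/8\le qd^2$.
- If $x\le-4<y$, then $F(y)-F(x)=y+4\le d$ and $q\ge1-d/8$. Hence $\Gamma\le d^2/8\le qd^2$.
- If $y\le-4<x$, then $F(y)-F(x)=-8q$. Hence $\Gamma=-8q+q|d|\le0$. □

The next lemma shows that the second order error of the smooth step $M$ is controlled by nearby eigenvectors alone. It uses the argument of Davis and Kahan [18]. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 6:** Let $\|D\|\le1$, and let $\Pi$ be the spectral projection of $A$ for $[-3,3]$. Then

$$\operatorname{tr}M(A+D)-\operatorname{tr}M(A)-\operatorname{tr}(M'(A)D)\le20\operatorname{tr}(\Pi D^2).$$

*Proof:* With $A_\theta=A+\theta D$, the left hand side equals

$$\int_0^1\operatorname{tr}\big((M'(A_\theta)-M'(A))D\big)\,d\theta.$$

Fix $\theta\in(0,1]$. Let $(\alpha_r,a_r)$ and $(\beta_s,b_s)$ be the eigenpairs of $A$ and $A_\theta$, and let $\Pi_\theta$ be the spectral projection of $A_\theta$ for $[-1,1]$. We have

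$$(\beta_s-\alpha_r)\langle a_r,b_s\rangle=\theta\langle a_r,Db_s\rangle.\tag{8}$$

The integrand is

$$\sum_{r,s}\big(M'(\beta_s)-M'(\alpha_r)\big)\langle a_r,b_s\rangle\langle a_r,Db_s\rangle.$$

By (8), each term is at most $8\theta\langle a_r,Db_s\rangle^2$. It vanishes unless $|\alpha_r|\le1$ or $|\beta_s|\le1$. So the integrand is at most

$$8\theta\left(\|D\Pi\|_F^2+\|D\Pi_\theta\|_F^2\right).$$

If $|\alpha_r|>3$ and $|\beta_s|\le1$, then $|\beta_s-\alpha_r|\ge2$. Summing the squares of (8) over these pairs gives $\|(I-\Pi)\Pi_\theta\|_F\le\frac12\|D\Pi_\theta\|_F$. Consequently

$$\|D\Pi_\theta\|_F\le\|D\Pi\,\Pi_\theta\|_F+\|D\|\,\|(I-\Pi)\Pi_\theta\|_F\le\|D\Pi\|_F+\tfrac12\|D\Pi_\theta\|_F.$$

Thus $\|D\Pi_\theta\|_F\le2\|D\Pi\|_F$, and the integrand is at most $40\theta\operatorname{tr}(\Pi D^2)$. Integrating proves the lemma. □

*Proof of Proposition 4.* Apply Lemma 5 with $x=\alpha_r$ an eigenvalue of $A$ and $y=\beta_s$ an eigenvalue of $B$. Multiply by $\pi_{rs}$ and sum. By (7),

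$$\operatorname{tr}\varphi(B)-\operatorname{tr}\varphi(A)+\operatorname{tr}(M'(A)D)\le\operatorname{tr}(WD)+78\operatorname{tr}(WD^2).$$

Now add the inequality of Lemma 6. Since $f_-\ge1/8$ on $[-3,3]$, we have $\Pi\preceq8W$, and $78+160\le240$. ■

We next define the substitute for $\lambda_k$. It is a quantile version of Huber's location estimator [19], applied to the spectrum. By a *state* we mean a positive semi-definite matrix of trace one.

**Proposition 7:** For every $N$, $k$ and $h>0$ there are a real function $G$ and Borel state-valued functions $\rho_+,\rho_-$ on the symmetric $N\times N$ matrices with the following properties.

1) $|G(A)-\lambda_k(A)|\le4h$.
2) $|G(B)-G(A)|\le\|B-A\|$.
3) If $\Delta=B-A$ satisfies $\|\Delta\|\le h/1000$, then

$$(G(B)-G(A))^2\le10^6\big(Q_A(\Delta)+Q_B(\Delta)\big),$$

where

$$Q_A(\Delta)=\sum_{\pm}\Big[\big(\operatorname{tr}(\rho_\pm(A)\Delta)\big)^2+h^{-2}\big(\operatorname{tr}(\rho_\pm(A)\Delta^2)\big)^2\Big].$$

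*Proof:* By scaling we may take $h=1$. Define $G(A)$ as the solution $g$ of

$$\operatorname{tr}F(A-gI)=8k-4N-4.\tag{9}$$

The left hand side is continuous and nonincreasing in $g$. It is at least $8k-4N$ when $g\le\lambda_k-4$, and at most $8k-4N-8$ when $g\ge\lambda_k+4$. So a solution exists and satisfies 1).

If no eigenvalue lies in $(g-4,g+4)$, the left hand side of (9) equals $8j-4N$ for an integer $j$. Hence at any solution this open interval contains an eigenvalue. The left hand side is then strictly decreasing near $g$, which gives uniqueness. The same observation shows that

$$\rho_\pm(A)=\frac{f_\pm(A-G(A)I)}{\operatorname{tr}f_\pm(A-G(A)I)}$$

are well defined states. The function $G$ is nondecreasing in each eigenvalue and satisfies $G(A+tI)=G(A)+t$. Weyl's inequality therefore gives 2).

For 3), we may assume by symmetry that $\gamma=G(B)-G(A)\ge0$. By 2), $\gamma\le1/1000$. Apply Proposition 4 to $A-G(A)I$ and $B-G(B)I$, whose difference is $D=\Delta-\gamma I$. By (9), its left hand side is zero. Dividing by $\operatorname{tr}W$ and writing $\rho=W/\operatorname{tr}W$, we obtain

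$$\gamma\le\operatorname{tr}(\rho\Delta)+240\operatorname{tr}\big(\rho(\Delta-\gamma I)^2\big)\le\operatorname{tr}(\rho\Delta)+480\operatorname{tr}(\rho\Delta^2)+480\gamma^2.$$

As $480\gamma^2\le\gamma/2$, it follows that

$$\gamma\le2\operatorname{tr}(\rho\Delta)+960\operatorname{tr}(\rho\Delta^2).$$

The right hand side is linear in $\rho$, and $\rho$ is a convex combination of $\rho_+(B)$ and $\rho_-(A)$. So the inequality also holds with one of these two states in place of $\rho$. The Cauchy–Schwarz inequality finishes the proof, since $2^2+960^2\le10^6$. □

## IV. Concentration for Matrix Functions of a Sample

With Proposition 7 in place of convexity, we can follow the entropy method of Ledoux [20] and Massart [15].

*Proof of Theorem 2.* Let $Y=G(A(X))$ and $A^{(i)}=A(X^{(i)})$. By Proposition 7, $|Y-Y^{(i)}|\le L$, so $Y$ is bounded. Moreover,

$$(Y-Y^{(i)})^2\le10^6\big(Q_A(\Delta_i)+Q_{A^{(i)}}(\Delta_i)\big).\tag{10}$$

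Each state $\rho_\pm(A)$ is a convex combination of projections onto unit vectors. These vectors and their weights depend neither on $i$ nor on the independent copies. Jensen's inequality therefore gives

$$\sum_i\mathbb E'Q_A(\Delta_i)\le2U_h.\tag{11}$$

Let $|\theta|\le1/L$, so that $e^{\theta Y}$ and $e^{\theta Y^{(i)}}$ differ by a factor of at most $e$. The pair $(X,X^{(i)})$ is exchangeable, and $Q_A(\Delta)$ is even in $\Delta$. From (10) and (11) we get

$$\begin{aligned}\sum_i\mathbb E\Big[(Y-Y^{(i)})^2\max\big(e^{\theta Y},e^{\theta Y^{(i)}}\big)\Big]&\le10^6e\sum_i\mathbb E\Big[Q_A(\Delta_i)e^{\theta Y}+Q_{A^{(i)}}(\Delta_i)e^{\theta Y^{(i)}}\Big]\\&\le2K\,\mathbb E[U_he^{\theta Y}],\end{aligned}\tag{12}$$

where $K=2\cdot10^6e$. Taking $\theta=0$ and using (4) gives $\operatorname{Var}Y\le2K\,\mathbb EU_h$. Since $|Y-\lambda_k(A)|\le4h$, the variance bound follows.

For the tail bound, combine (5) with (12), and then apply (6) to $U_h/L^2$. This gives

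$$\operatorname{Ent}(e^{\theta Y})\le K\theta^2\,\mathbb E[U_he^{\theta Y}]\le K\theta^2\left(L^2\operatorname{Ent}(e^{\theta Y})+\nu_h\,\mathbb Ee^{\theta Y}\right).$$

For $|\theta|\le\theta_0=1/(L\sqrt{2K})$ the entropy on the right can be absorbed, leaving

$$\operatorname{Ent}(e^{\theta Y})\le2K\nu_h\theta^2\,\mathbb Ee^{\theta Y}.$$

Put $\Lambda(\theta)=\ln\mathbb Ee^{\theta(Y-\mathbb EY)}$. The last inequality says that $(\Lambda(\theta)/\theta)'\le2K\nu_h$. Hence $\Lambda(\theta)\le2K\nu_h\theta^2$ for $0\le\theta\le\theta_0$, and the same holds for $-Y$. By Markov's inequality, for any fixed $\theta\in(0,\theta_0]$ we have with probability at least $1-\delta$

$$|Y-\mathbb EY|\le\ell_\delta/\theta+2K\nu_h\theta.$$

The choice $\theta=\min\{\theta_0,\sqrt{\ell_\delta/(2K\nu_h)}\}$ bounds this by $2\sqrt{2K\nu_h\ell_\delta}+\ell_\delta/\theta_0$. Returning from $Y$ to $\lambda_k(A)$ costs at most $8h$. ■

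The states $\rho_\pm(A)$ are supported on eigenvectors whose eigenvalues lie within $8h$ of $\lambda_k(A)$. Theorem 2 therefore remains true if the supremum in $U_h$ is restricted to the span of those eigenvectors.

## V. Sums of Independent Matrices

*Proof of Theorem 1.* We may assume $v>0$. Here $\Delta_i=Z_i'-Z_i$, where $Z_i'$ is an independent copy of $Z_i$. We apply Theorem 2 with $2L$ in place of $L$ and with

$$h=\max\{\sqrt v,\,2000L\}.$$

We first bound the mean of $U_h$. Let

$$V=\sup_{|w|=1}\sum_i\mathbb E'\langle w,\Delta_iw\rangle^2=\sup_{|w|=1}\sum_i\left(\langle w,Z_iw\rangle^2+\mathbb E\langle w,Z_iw\rangle^2\right).$$

Since $\|Z\|=\sup_{|w|=1}|\langle w,Zw\rangle|$, inequality (3) gives

$$\mathbb EV\le2\sigma^2+16L\,\mathbb E\|Z\|\le16v.$$

If $w$ attains $\|Z\|$, then $\|Z\|-\|Z+\Delta_i\|\le|\langle w,\Delta_iw\rangle|$ for every $i$. Hence (4) gives

$$\mathbb E\|Z\|^2\le(\mathbb E\|Z\|)^2+\mathbb EV.$$

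For independent random signs $\varepsilon_i$ we have $\sum_i\Delta_i^2=\mathbb E_\varepsilon(\sum_i\varepsilon_i\Delta_i)^2$. The $\Delta_i$ are independent and symmetrically distributed, so

$$\mathbb E\Big\|\sum_i\mathbb E'\Delta_i^2\Big\|\le\mathbb E\Big\|\sum_i\varepsilon_i\Delta_i\Big\|^2=\mathbb E\Big\|\sum_i\Delta_i\Big\|^2\le4\,\mathbb E\|Z\|^2.$$

Now $|\Delta_iw|^4\le4L^2\langle w,\Delta_i^2w\rangle$ and $(L\,\mathbb E\|Z\|)^2\le v^2\le vh^2$. Therefore

$$\mathbb EU_h\le16v+\frac{16L^2}{h^2}\left((\mathbb E\|Z\|)^2+16v\right)\le33v.$$

For each $w$, the $i$-th term in $U_h$ is a function of $Z_i$ alone, with values in $[0,8L^2]$. Theorem C with $b=8L^2$ and $\theta=2$ gives

$$\nu_h=4L^2\ln\mathbb Ee^{U_h/(4L^2)}\le\tfrac12(e^2-1)\,\mathbb EU_h\le132v.$$

Theorem 2 now yields (2). The term $8h$ is absorbed because $\ell_\delta\ge\ln2$.

It remains to prove (1). Inverting (2) bounds the probability in (1) by $2\exp(-ct^2/(v+Lt))$. If $t\le4v/L$, this is at most $2\exp(-ct^2/(5v))$, which implies (1) because $\ln(1+x)\le x$.

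If $t>4v/L$, then $t>4\,\mathbb E\|Z\|$. Weyl's inequality gives $|\lambda_k(A)-\mathbb E\lambda_k(A)|\le\|Z\|+\mathbb E\|Z\|$. The event in (1) thus forces $\|Z\|\ge\mathbb E\|Z\|+t/2$, and Theorem A completes the proof. ■

Theorem 1 extends to Hermitian matrices by regarding $\mathbb C^N$ as $\mathbb R^{2N}$, and to singular values by symmetric dilation.

We now return to the setting of [1]. Let $\boldsymbol\psi$ be a feature map into a separable Hilbert space, with $|\boldsymbol\psi(\mathbf x)|\le R$. Let $\hat\lambda_k$ be the $k$-th eigenvalue of the Gram matrix of an i.i.d. sample of size $m$. Write $\hat{\mathcal C}$ and $\mathcal C$ for the empirical and population means of $\boldsymbol\psi\otimes\boldsymbol\psi$, and put

$$\omega^2=\sup_{|w|=1}\operatorname{Var}\big(\langle w,\boldsymbol\psi(\mathbf x)\rangle^2\big),\qquad\epsilon_m=\mathbb E\|\hat{\mathcal C}-\mathcal C\|.$$

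**Corollary 8:** For each $1\le k\le m$, with probability at least $1-\delta$,

$$\frac1m\big|\hat\lambda_k-\mathbb E\hat\lambda_k\big|\le C\left(\omega\sqrt{\frac{\ell_\delta}{m}}+R\sqrt{\frac{\epsilon_m\ell_\delta}{m}}+\frac{R^2\ell_\delta}{m}\right).$$

The middle term in the bracket is at most $R^2\sqrt{\ell_\delta}\,m^{-3/4}$.

*Proof:* The Gram matrix and $m\hat{\mathcal C}$ have the same nonzero eigenvalues. In finite dimension, which we may take to be at least $m$, apply (2) to $Z_i=\boldsymbol\psi(\mathbf x_i)\otimes\boldsymbol\psi(\mathbf x_i)-\mathcal C$. Here $L=R^2$ and $v=m\omega^2+mR^2\epsilon_m$.

In infinite dimension, project onto the first $N$ vectors of an orthonormal basis. This increases none of the parameters. As $N\to\infty$ the Gram matrices converge boundedly, so the inequality passes to the limit. Finally, $\epsilon_m^2\le\mathbb E\|\hat{\mathcal C}-\mathcal C\|_F^2\le R^4/m$. □

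We always have $\omega^2\le R^2\|\mathcal C\|$, and $\omega$ can be much smaller still. For the uniform distribution on the sphere of radius $R$ in $\mathbb R^d$, we have $\omega\le\sqrt3R^2/d$. The leading term cannot be improved in general. If the $k$-th eigenvalue of $\mathcal C$ is positive and simple and its eigenvector attains $\omega$, then $\hat\lambda_k/m$ is asymptotically normal with variance $\omega^2/m$.

Next we specialise to diagonal matrices.

**Corollary 9:** Let $Y_j=b_j+\sum_if_{ij}(X_i)$ for $j=1,\dots,N$, where the $b_j$ are arbitrary constants, $\mathbb Ef_{ij}(X_i)=0$ and $|f_{ij}|\le L$. Then the $k$-th largest of $Y_1,\dots,Y_N$ satisfies (1) and (2) with

$$v=\max_j\operatorname{Var}Y_j+L\,\mathbb E\max_j|Y_j-b_j|.$$

*Proof:* Take $A_0=\operatorname{diag}(b_j)$ and $Z_i=\operatorname{diag}(f_{ij}(X_i))$. By Jensen's inequality, the supremum defining $\sigma^2$ is attained at a coordinate vector. □

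The matrix Hoeffding inequality [5] also has a dimension-free form for each eigenvalue.

**Corollary 10:** Let $A=A_0+\sum_iZ_i$, where the $Z_i$ are independent and $Z_i^2\preceq B_i$ for deterministic matrices $B_i$. Put $s^2=\|\sum_iB_i\|$. Then for each $k$, with probability at least $1-\delta$,

$$|\lambda_k(A)-\mathbb E\lambda_k(A)|\le Cs\sqrt{\ell_\delta}.$$

*Proof:* Let $\eta=s/\sqrt{\ell_\delta}$. Obtain $\tilde Z_i$ from $Z_i$ by setting to zero all eigenvalues of modulus greater than $\eta$. Then $\pm(Z_i-\tilde Z_i)\preceq B_i/\eta$, so replacing every $Z_i$ by $\tilde Z_i$ moves $\lambda_k$ by at most $s^2/\eta=s\sqrt{\ell_\delta}$.

Apply Theorem 2 to the truncated sum with $L=2\eta$ and $h=2000\eta$. Since $\Delta_i^2\preceq4B_i$, we have $U_h\le5s^2$ and hence $\nu_h\le5s^2$. Every resulting term is $O(s\sqrt{\ell_\delta})$. □

In particular, the median of any finite family of affine functions of independent random signs is subgaussian with an absolute constant, provided their coefficient vectors have Euclidean norm at most one.

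Because the eigenvalues are ordered, we can also control all of them at once without paying for their number.

**Corollary 11:** In the setting of Theorem 1, let

$$J=1+\frac{\mathbb E\lambda_1(A)-\mathbb E\lambda_N(A)}{\sqrt v+L}.$$

With probability at least $1-\delta$,

$$\max_k|\lambda_k(A)-\mathbb E\lambda_k(A)|\le C\left(\sqrt{v\ln(4J/\delta)}+L\ln(4J/\delta)\right).$$

*Proof:* Divide the indices into at most $J$ consecutive groups, within each of which the means differ by at most $\sqrt v+L$. Apply (2), with $\delta/(2J)$ in place of $\delta$, to the first and last index of each group. Every other eigenvalue in a group lies between these two. □

Finally, boundedness can be removed by a standard truncation.

**Corollary 12:** In Theorem 1, drop the assumption $\|Z_i\|\le L$. Let $\zeta=\max_i\|Z_i\|$, and suppose $\zeta\in L^p$ for some $p\ge2$. Then

$$\|\lambda_k(A)-\mathbb E\lambda_k(A)\|_{L^p}\le C\left(\sqrt{p\,\big(\sigma^2+\mathbb E\zeta\;\mathbb E\|Z\|\big)}+p\,\|\zeta\|_{L^p}\right).$$

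*Proof:* Let $T_i=Z_i\mathbf 1\{\|Z_i\|>2\mathbb E\zeta\}$ and $\xi_i=\|T_i\|$. With probability at least $1/2$ all the $\xi_i$ vanish, so

$$\mathbb E\zeta\ge\sum_i\mathbb E\xi_i\;P\{\xi_j=0\text{ for all }j\ne i\}\ge\frac12\sum_i\mathbb E\xi_i.$$

The norm of $\sum_i(T_i-\mathbb ET_i)$ therefore has mean at most $4\mathbb E\zeta$. By Theorem D, its $L^p$ norm is at most $Cp\|\zeta\|_{L^p}$.

The remaining summands $Z_i-T_i+\mathbb ET_i$ are centred, have norm at most $4\mathbb E\zeta$, and have weak variance at most $\sigma^2$. The expected norm of their sum is at most $\mathbb E\|Z\|+4\mathbb E\zeta$. Integrate (2) for these summands and apply Weyl's inequality. □

## VI. Examples

Our first example realises, as an interior eigenvalue, Talagrand's example of a Lipschitz function on the cube that is not concentrated [21].

*Proof of Theorem 3.* Write a unit vector as $w=(w_1,\dots,w_n)$ according to the blocks. Let $\Delta_{ab}$ be the change caused by resampling block $(a,b)$, so that $\|\Delta_{ab}\|\le2$. For $a<b$ we have

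$$|\langle w,\Delta_{ab}w\rangle|\le4|w_a||w_b|,\qquad|\Delta_{ab}w|^2\le4(|w_a|^2+|w_b|^2)\le4.$$

For $a=b$ the corresponding bounds are $2|w_a|^2$ and $4|w_a|^2$. Hence

$$\sum_{a\le b}\langle w,\Delta_{ab}w\rangle^2\le8,\qquad\sum_{a\le b}|\Delta_{ab}w|^4\le16n.$$

The first inequality, applied to a top eigenvector and combined with (4), gives $\operatorname{Var}\lambda_1\le8$. With $h=2000n^{1/4}$ we have $U_h\le8+\sqrt n$, and Theorem 2 gives $\mathcal V(n)\le C\sqrt n$.

For the lower bound we may assume $n$ is large, since a single Bernoulli entry shows that $\mathcal V(n)\ge1/4$. Let $m\in\{n-2,n-1\}$ be even, and let $X$ be uniform on $\{0,1\}^m$. Put

$$\mathcal T=\Big\{y\in\{0,1\}^m:\sum_iy_i\le m/2\Big\}.$$

For $y\in\mathcal T$, let $A_y$ be the adjacency matrix of the graph on $\{0,\dots,m\}$ whose edges are the pairs $\{0,i\}$ with $X_i\ne y_i$. Its eigenvalues are $\pm\sqrt{d_H(X,y)}$ and zeros, where $d_H$ is the Hamming distance.

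Let $A=\bigoplus_{y\in\mathcal T}A_y$, and group the coordinates by vertex. Block $(0,i)$ is then a diagonal matrix with entries in $\{0,1\}$ that depends only on $X_i$. All other blocks on or above the diagonal vanish. After adding a zero row and column if necessary, $A$ has the required form.

For $k=|\mathcal T|$,

$$\lambda_k(A)=\min_{y\in\mathcal T}\sqrt{d_H(X,y)}=\Big(\sum_iX_i-\frac m2\Big)_+^{1/2}.$$

By the central limit theorem, $m^{-1/4}\lambda_k(A)$ converges in distribution to $(g_+/2)^{1/2}$, where $g$ is standard normal. The limit is not constant, so $\operatorname{Var}\lambda_k(A)\ge c\sqrt m$ for large $m$. ■

In this example the parameters of Theorem 1 are $L=1/2$, $\sigma^2\le1/4$ and $\|Z\|=\sqrt m/2$. Thus the term $L\,\mathbb E\|Z\|$ gives the true order of the variance. This happens even though $\sum_i\langle w,Z_iw\rangle^2\le1/4$ for every outcome and every unit vector $w$.

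Our second example shows that Theorem 1 does not follow from the Lipschitz property of eigenvalues. Let $r$ be even, let $m=r^2$, and let $\varepsilon_1,\dots,\varepsilon_m$ be random signs. Let $Z(\varepsilon)$ be the diagonal matrix with one entry $\sum_{i\in I}\varepsilon_i$ for each set $I$ of at most $r$ indices. Then $L=1$, $\sigma^2=r$ and $\|Z\|\le r$, so $v\le2r$.

Now let $\Phi(Z)$ be the distance in operator norm from $Z$ to the set

$$\Big\{Z(y):y\in\{-1,1\}^m,\ \sum_iy_i\le0\Big\}.$$

Like each eigenvalue, $\Phi$ is $1$-Lipschitz. Reaching this set requires changing at least $\frac12(\sum_i\varepsilon_i)_+$ positive signs, and that many changes suffice. Hence

$$\Phi(Z(\varepsilon))=\min\Big\{2r,\Big(\sum_i\varepsilon_i\Big)_+\Big\}.$$

Its variance has order $r^2$, whereas by Theorem 1 every eigenvalue of the same matrix has variance $O(r)$.

## VII. Conclusions

We have shown that Talagrand's inequality governs every eigenvalue of a sum of independent matrices. For Gram matrices this keeps the uniformity of the bound in [1], with no dependence on index, dimension or gaps, while making the leading term depend on the variance of the data. The same theorem covers indefinite summands, summands of high rank and the order statistics of empirical processes.

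The proof rests on a deterministic fact. Every eigenvalue is uniformly close to a function whose small increments are controlled by states attached separately to the two endpoints. This costs a second order term that is absent at the edge of the spectrum, and the block example shows that the cost is unavoidable.

We have made no attempt to optimise the constants, and ours are too large for numerical use. We do not know whether the constant multiplying $\sigma^2$ can be reduced to its Gaussian value, as it can for the largest eigenvalue.

## References

[1] J. Shawe-Taylor, C. K. I. Williams, N. Cristianini, and J. Kandola, "On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[2] M. Talagrand, "New concentration inequalities in product spaces," *Invent. Math.*, vol. 126, pp. 505–563, 1996.

[3] N. Alon, M. Krivelevich, and V. H. Vu, "On the concentration of eigenvalues of random symmetric matrices," *Israel J. Math.*, vol. 131, pp. 259–267, 2002.

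[4] M. W. Meckes, "Concentration of norms and eigenvalues of random matrices," *J. Funct. Anal.*, vol. 211, 2004.

[5] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[6] D. Paulin, L. Mackey, and J. A. Tropp, "Efron–Stein inequalities for random matrices," *Ann. Probab.*, vol. 44, 2016.

[7] A. Gittens and J. A. Tropp, "Tail bounds for all eigenvalues of a sum of random matrices," arXiv:1104.4513, 2011.

[8] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, vol. 34, 2024.

[9] J. A. Tropp, "Comparison theorems for the extreme eigenvalues of a random symmetric matrix," arXiv:2603.04365, 2026.

[10] M. Jirak and M. Wahl, "Relative perturbation bounds with applications to empirical covariance operators," arXiv:1802.02869, 2018.

[11] D. Barzilai and O. Shamir, "Simple relative deviation bounds for covariance and Gram matrices," arXiv:2410.05754, 2024.

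[12] E. Bae and W. Polonik, "First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices," arXiv:2602.00999, 2026.

[13] S. Boucheron and M. Thomas, "Concentration inequalities for order statistics," arXiv:1207.7209, 2012.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] P. Massart, "About the constants in Talagrand's concentration inequalities for empirical processes," *Ann. Probab.*, vol. 28, 2000.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[17] P. Hajłasz, "Sobolev spaces on an arbitrary metric space," *Potential Anal.*, vol. 5, 1996.

[18] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

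[19] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[20] M. Ledoux, "On Talagrand's deviation inequalities for product measures," *ESAIM Probab. Statist.*, vol. 1, pp. 63–87, 1996.

[21] M. Talagrand, "An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities," *Proc. Amer. Math. Soc.*, vol. 104, 1988.
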